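# A short proof of the separations for learning minimal programs by erasing

Claude

*Autonomous unpublished manuscript*

**Abstract**

An erasing learner discards programs while reading a function, and its answer is the least program that survives. Jain, Kinber, Lange, Wiehagen and Zeugmann compared erasing learners that must find *minimal* programs with learners whose conjectures only increase or only decrease. They established five separations that hold in every Kolmogorov numbering. We derive all five from one short lemma, a kind of recursion theorem for minimal programs. The proof is self-contained and uses no construction by stages. By an independent argument we also prove their conjecture that, in every Kolmogorov numbering, erasing all but the minimal program is strictly more restrictive than erasing at least all incorrect programs.

## 1. Introduction

A learner can identify a function by ruling out programs instead of proposing them. It succeeds if the least program it never rules out computes the function. The strictest form of this idea, where exactly one program survives, was introduced in [7] under the name co-learning. Jain et al. [8] studied several relaxations, in particular one where many programs may survive, provided all of them are correct (cf. also the preliminary version [9]).

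If the answer has to be the *minimal* program, the power of these models depends on the programming system. In some Gödel numberings they all coincide (cf. [8, Theorem 41]). One therefore turns to Kolmogorov numberings, into which every numbering can be translated with only linear growth of the indices. Minimal identification in such numberings was investigated by Freivalds [4, 5] and by Freivalds and Jain [6].

Our subject is the central result of [8] on function learning, its Theorem 24, restated as Theorem 1 below. The only earlier proof we know is that of [8, 9]. In [8] it rests on a density version of a theorem of Freivalds, quoted as Theorem 26, and on two diagonalizations by stages, Theorems 31 and 33. Each diagonalization has its own system of intervals and subintervals and its own counting estimate.

We replace all three ingredients by Lemma 2. It supplies finitely many decoders and, under any effective prescription of an initial segment, a function whose last non-zero value is mapped to its minimal program by one of the decoders. This gives finitely many candidate classes for each separation. If none of them separated, there would be finitely many *successful* learners, and we can simply wait until all of them have committed themselves. Thus no stages are needed.

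The ingredients of the lemma are known. Bounding the number of candidate programs by averaging, and then guessing the position of the minimal one among them, is due to Freivalds [4, 5]. It is also used, together with blocks of indices, in [8]. The diagonal step is that of Kleene's recursion theorem (cf. [10]), and self-describing functions are a classical tool (cf. [1, 3]). Our contribution is to combine these ideas in a statement that does not mention learners and yields each separation directly.

Section 2 fixes notation, and Section 3.1 defines the learning types. Section 3.2 contains the complete proof of Theorem 1. Section 3.3, which is not needed for that proof, settles the conjecture stated in [8] after Corollary 34. Section 4 discusses the results.

## 2. Notations

Let $\mathbb N=\{0,1,2,\dots\}$. We write $\subset$ for proper inclusion, $\#$ for incomparability of sets, and $\langle\cdot,\cdot\rangle$ for a recursive pairing bijection. The blocks
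$$I_i=\{2^i,\dots,2^{i+1}-1\},\qquad i\in\mathbb N,$$
partition the positive integers, and $|I_i|=2^i$.

$\mathscr P$ and $\mathscr R$ are the sets of partial and of total recursive functions of one argument. Finite sequences of natural numbers are called *segments* and are identified with their codes under a fixed effective bijection with $\mathbb N$. A total function is identified with its sequence of values, and $f[n]=(f(0),\dots,f(n-1))$. Thus $\sigma v0^\infty$ is the function that begins with the segment $\sigma$, then takes the value $v$, and is $0$ afterwards.

A *numbering* is a sequence $\tau=(\tau_p)_{p\in\mathbb N}$ of uniformly partial recursive functions. We fix a standard Gödel numbering $\varphi$; in it, every member of $\mathscr P$ has infinitely many programs. A numbering $\psi$ is a *Kolmogorov numbering* iff every numbering $\tau$ admits a translation $t\in\mathscr R$ and a constant $c$ with $\tau_p=\psi_{t(p)}$ and $t(p)\le\max\{cp,c\}$ for all $p$.

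From now on, $\psi$ is an arbitrary Kolmogorov numbering. We put
$$\mu(f)=\min\{q\mid\psi_q=f\}\qquad\text{and}\qquad z=\mu(0^\infty).$$
Only the following property of the numbering $\psi$ will be used.

**(K)** For every numbering $\tau$ there is an integer $c\ge1$ such that $\mu(\tau_p)\le cp$ for all $p\ge1$.

## 3. Learning minimal programs by erasing

### 3.1. Definitions

A *machine* is a recursive map $M$ from segments to $\mathbb N\cup\{?\}$. Its numerical outputs are read either as conjectures or as erased programs. In the latter case, $M$ *erases* $q$ on a function or segment iff it outputs $q$ on some prefix of it. The following types are those of [8].

**Definition 1.** Let $f\in\mathscr R$. A machine $M$

(A) *$MinAll_\psi$-infers* $f$ iff the numbers it erases on $f$ are exactly those different from $\mu(f)$;

(B) *$MinSuper_\psi$-infers* $f$ iff on $f$ it erases every $q$ with $\psi_q\ne f$, and does not erase $\mu(f)$;

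(C) *$MinIncEx_\psi$-infers* $f$ iff $(M(f[n]))_{n\in\mathbb N}$, after an initial run of ?'s, is non-decreasing and converges to $\mu(f)$;

(D) *$MinDecEx_\psi$-infers* $f$ iff the same holds with "non-increasing".

For each of these types $Lt$, a class $\mathscr C\subseteq\mathscr R$ belongs to $Lt_\psi$ iff a single machine $Lt_\psi$-infers all its members.

We specify erasing machines by rules that enumerate the erased numbers. Such rules are run in parallel, one computation step per input value, with output ? whenever nothing is enumerated.

**Proposition 1** (Jain et al. [8]). $MinAll_\psi\subseteq MinSuper_\psi\subseteq MinIncEx_\psi$.

**Proof.** The first inclusion is immediate. For the second, always conjecture the least number not yet erased. □

### 3.2. Kolmogorov numberings as hypothesis spaces

**Theorem 1** (Jain et al. [8, Theorem 24]). *In every Kolmogorov numbering $\psi$ the following hold:*

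(1) $MinSuper_\psi\subset MinIncEx_\psi$,

(2) $MinAll_\psi\subset MinIncEx_\psi$,

(3) $MinSuper_\psi\ \#\ MinDecEx_\psi$,

(4) $MinAll_\psi\ \#\ MinDecEx_\psi$,

(5) $MinIncEx_\psi\ \#\ MinDecEx_\psi$.

We prove one lemma and draw three consequences from it. In the lemma, the segment $\sigma_b$ may depend on the very bound $b$ that the minimal program is to obey, whereas the set $G$ of decoders is fixed in advance.

**Lemma 2.** *There is a finite set $G\subseteq\mathscr P$ with the following property. For every $a\in\mathbb N$ and every recursive sequence $(\sigma_b)_{b\in\mathbb N}$ of segments, there are $b\in\mathbb N$, $v\ge1$ and $g\in G$ such that*
$$a\ \le\ \mu(\sigma_b\,v\,0^\infty)\ =\ g(v)\ \le\ b .$$

**Proof.** Let $\rho_i$ be the segment $\varphi_i(i)$, if this is defined. In that case put $\tau_v=\rho_i\,v\,0^\infty$ for all $v\in I_i$. All other $\tau_v$ are nowhere defined. Let $c$ be given by (K) for the numbering $\tau$, and let $b_i=2c\cdot2^i$.

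If $\rho_i$ is defined and $v\in I_i$, then $\mu(\tau_v)\le cv<b_i$. Hence $\mu(\tau_v)$ belongs to
$$W_v=\{q<b_i\mid \psi_q\text{ extends }\rho_i v\}.$$
For all other $v$ let $W_v=\emptyset$. Enumerate $W_v$ without repetitions, uniformly in $v$, and let $g_r(v)$ be the $r$th number enumerated, if there is one. Set $G=\{g_1,\dots,g_{4c}\}$.

Now let $a$ and $(\sigma_b)_{b\in\mathbb N}$ be given. Choose a $\varphi$-program $i$ for the recursive function $x\mapsto\sigma_{b_x}$ such that $2^i>2a$. With $b=b_i$ we have $\rho_i=\sigma_b$, and so $\tau_v=\sigma_bv0^\infty$ for all $v\in I_i$.

The $2^i$ sets $W_v$, $v\in I_i$, are pairwise disjoint and have at most $2c\cdot 2^i$ elements in total. So fewer than half of them have more than $4c$ elements. The $2^i$ functions $\tau_v$, $v\in I_i$, are pairwise different. So at most $a$ of them, again fewer than half, have a program below $a$.

Consequently, some $v\in I_i$ satisfies both $|W_v|\le4c$ and $\mu(\tau_v)\ge a$. Since $\mu(\tau_v)\in W_v$, we get $\mu(\tau_v)=g(v)<b$ for some $g\in G$. □

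Fix such a set $G$. Below, $g$ and $h$ range over $G$, $u$ and $v$ over the positive integers, and $m$ and $n$ over $\mathbb N$. A condition mentioning a value such as $g(v)$ includes the requirement that this value is defined.

Our first application follows Theorem 27 and Proposition 14 of [8], with Lemma 2 in place of the density theorem used there.

**Theorem 3.** $MinAll_\psi\setminus MinDecEx_\psi\ne\emptyset$.

**Proof.** Let
$$\mathscr A_g=\{0^\infty\}\cup\{0^nv0^\infty\mid n\le\mu(0^nv0^\infty)=g(v)\}.$$
Consider the following two rules. Erase $q\ne z$ if the input begins with $0^{q+1}$. If the input has a first non-zero value $v$ and $g(v)$ is defined, erase all numbers except $g(v)$. On $0^\infty$ only $z$ survives. On $0^nv0^\infty\in\mathscr A_g$ the first rule erases only numbers below $n$, so exactly $g(v)$ survives. Hence $\mathscr A_g\in MinAll_\psi$.

Suppose each $\mathscr A_g$ is $MinDecEx_\psi$-inferred by a machine $M_g$. As $G$ is finite, there is an $n$ with $M_g(0^n)=z$ for all $g$. Apply Lemma 2 with $a=n+z+1$ and the constant sequence $\sigma_b=0^n$. This gives $g$ and $f=0^nv0^\infty\in\mathscr A_g$ with $\mu(f)>z$. On $f$, the machine $M_g$ conjectures $z$ and would later have to increase its conjecture, a contradiction. □

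**Theorem 4.** $MinIncEx_\psi\setminus MinSuper_\psi\ne\emptyset$.

**Proof.** Let
$$\mathscr B_g=\{0^\infty\}\cup\{0^nv0^\infty\mid z\le\mu(0^nv0^\infty)=g(v)\}.$$
Conjecture $z$ until a non-zero value $v$ has appeared and $g(v)$ has been computed, and $g(v)$ from then on. This shows $\mathscr B_g\in MinIncEx_\psi$.

Suppose each $\mathscr B_g$ is $MinSuper_\psi$-inferred by a machine $M_g$. Given $b$, search for an $n$ such that, for all $g$ and all $q\le b$,
$$\psi_q(n)=0\quad\text{or}\quad M_g\text{ erases }q\text{ on }0^n. \tag{$*$}$$
This condition is recursively enumerable. Every sufficiently large $n$ meets it, since each $q$ computes $0^\infty$ or is erased by every $M_g$ on $0^\infty$. So setting $\sigma_b=0^n$ for the first $n$ found defines a recursive sequence.

Lemma 2 with $a=z$ gives $b$, $g$ and $f=\sigma_bv0^\infty=0^nv0^\infty\in\mathscr B_g$ with $q=\mu(f)\le b$. Since $\psi_q(n)=v\neq0$, condition $(*)$ says that $M_g$ erases $\mu(f)$ on $f$, a contradiction. □

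**Theorem 5.** $MinDecEx_\psi\setminus MinIncEx_\psi\ne\emptyset$.

**Proof.** Let
$$\mathscr C_{g,h}=\{u0^\infty\mid\mu(u0^\infty)=g(u)\}\ \cup\ \{u0^mv0^\infty\mid\mu(u0^mv0^\infty)=h(v)\le g(u)\}.$$
On an input beginning with $u$, output ? until $g(u)$ has been computed, and then conjecture $g(u)$. If a second non-zero value $v$ appears, switch to $h(v)$ once it has been computed. This shows $\mathscr C_{g,h}\in MinDecEx_\psi$.

Suppose each $\mathscr C_{g,h}$ is $MinIncEx_\psi$-inferred by a machine $M_{g,h}$. Given $b$, search for $g$, $u$ and $m$ such that
$$M_{g,h}(u0^m)=g(u)>b\quad\text{for all }h. \tag{$**$}$$
This condition is recursively enumerable, and it can be met. Indeed, Lemma 2 with $a=b+1$ and all segments empty gives $g$ and $u$ with $\mu(u0^\infty)=g(u)>b$. Then $u0^\infty\in\mathscr C_{g,h}$ for every $h$, so $(**)$ holds for all sufficiently large $m$. Hence setting $\sigma_b=u0^m$ for the first triple found defines a recursive sequence.

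Applied to this sequence with $a=0$, Lemma 2 gives $b$, $h$ and $f=\sigma_bv0^\infty$ with $\mu(f)=h(v)\le b$. Let $g,u,m$ be the triple found for this $b$. Then $h(v)<g(u)$, and so $f\in\mathscr C_{g,h}$. On $f$, the machine $M_{g,h}$ conjectures $g(u)$ by $(**)$ and would later have to decrease its conjecture, a contradiction. □

**Proof of Theorem 1.** Proposition 1 and Theorem 4 give (1) and (2). Let $X$ be any of $MinAll_\psi$, $MinSuper_\psi$ and $MinIncEx_\psi$. Then $MinAll_\psi\subseteq X\subseteq MinIncEx_\psi$ by Proposition 1. So $X\not\subseteq MinDecEx_\psi$ by Theorem 3, and $MinDecEx_\psi\not\subseteq X$ by Theorem 5. This gives (3), (4) and (5). □

### 3.3. Erasing all but one program

Theorem 1 does not separate $MinAll_\psi$ from $MinSuper_\psi$. Jain et al. separated these types in a specially constructed Kolmogorov numbering [8, Theorem 35 and Corollary 36] and conjectured the following result.

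**Theorem 6.** *$MinAll_\psi\subset MinSuper_\psi$ holds in every Kolmogorov numbering $\psi$.*

As in [8, Theorem 35], we exploit that a $MinSuper$ learner may keep two correct programs, while a $MinAll$ learner must choose between them. Our learner reads from the input an index of its competitor and waits for that choice; a related device is used in the self-learning classes of [2]. Successful competitors would then give a test that rejects correct but non-minimal programs and never rejects a minimal one. We diagonalize against this test.

**Proof.** By Proposition 1, it suffices to find a class in $MinSuper_\psi\setminus MinAll_\psi$.

*Decoding.* Every $x\ge1$ determines $i$, $c$ and $e$ through $x\in I_i$ and $i=\langle c,e\rangle$. We attach the following objects to $x$, where $r$ and $s$ range over the positive integers.

- The number $k=c\,2^{2c+2}$.
- The set $V_x=\{q<c\,2^{i+2c+1}\mid\psi_q(0)=x\}$, enumerated as $q_1,q_2,\dots$, without repetitions and uniformly in $x$. An element of $V_x$ is *small* iff it is less than $c\,2^i$.
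- The possibly partial machines $M_{r,s}(\sigma)=\varphi_e(\langle r,\langle s,\sigma\rangle\rangle)$, whose values are read as elements of $\mathbb N\cup\{?\}$ under a fixed coding.

For $r\le k$, a segment $\sigma$ *rejects* $q_r$ iff $M_{r,s}$ erases $q_r$ on $\sigma$ for some $s\le k$.

*The classes.* Let $\mathscr D_{r,s}$ consist of all $f\in\mathscr R$ with $f(0)\ge1$ such that, for the objects attached to $x=f(0)$, the number $q_r$ exists and either

(i) $M_{r,s}$ erases $q_r$ on $f$, and $\mu(f)=q_r$; or

(ii) $M_{r,s}$ does not erase $q_r$ on $f$, $\psi_{q_r}=f$, and $q_s$ exists and equals $\mu(f)$.

Consider the following two rules. Once both $q_r$ and $q_s$ have been enumerated, erase all other numbers. Once $q_r$ has been enumerated and $M_{r,s}$ is seen to erase it on the input, erase all numbers except $q_r$. In case (i), exactly $q_r$ survives. In case (ii), exactly $q_r$ and $q_s$ survive, and both are correct. Hence $\mathscr D_{r,s}\in MinSuper_\psi$.

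*The diagonal functions.* For $x\ge1$ define a partial function $f_x$ as follows. Put $f_x(0)=x$. Given $\sigma=f_x[n]$ with $n\ge1$, first compute $M_{r,s}$ on all prefixes of $\sigma$, for all $r,s\le k$. Then search for a $q_r$, $r\le k$, such that
$$\psi_{q_r}\text{ extends }\sigma0\quad\text{and}\quad\sigma\text{ does not reject }q_r .$$
Call the first one found the *winner at $n$*. Put $f_x(n)=1$ if the winner is small, and $f_x(n)=0$ otherwise. If this procedure does not terminate, $f_x$ is undefined from $n$ on.

Let $f_{x,0}=x0^\infty$. For $j\ge1$ let $f_{x,j}=f_x[n+1]\,0^\infty$, where $n$ is the $j$th positive argument with $f_x(n)=1$. If there is no such $n$, then $f_{x,j}$ is nowhere defined. Define a numbering $\tau$ by
$$\tau_{2x+1}=f_x,\qquad\tau_{(2x+1)2^{j+1}}=f_{x,j}\qquad(x\ge1,\ j\ge0),$$
with all other $\tau_p$ nowhere defined.

*Choice of $x$.* So far, everything has been defined for all $x$, and hence for all values of $c$ and $e$. Now let $c$ be four times the constant given by (K) for $\tau$, and let $k=c\,2^{2c+2}$. Since $2x+1<2^{i+2}$ for $x\in I_i$, we have
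$$\mu(f_x)<c\,2^i\quad\text{and}\quad\mu(f_{x,j})<c\,2^{i+j+1}\qquad\text{for all }i,j\text{ and }x\in I_i. \tag{$\dagger$}$$

Suppose that $\mathscr D_{r,s}\in MinAll_\psi$ for all $r,s\le k$. These are finitely many classes, so there is an $e$ such that, for all $r,s\le k$, the map $\sigma\mapsto\varphi_e(\langle r,\langle s,\sigma\rangle\rangle)$ is a total machine that $MinAll_\psi$-infers $\mathscr D_{r,s}$. Let $i=\langle c,e\rangle$. For every $x\in I_i$, the machines $M_{r,s}$ with $r,s\le k$ attached to $x$ are precisely these learners.

The $2^i$ sets $V_x$, $x\in I_i$, are pairwise disjoint. Together they have at most $c\,2^i$ small elements and at most $(k/2)2^i$ elements in all. So fewer than half of them have more than $2c$ small elements, and fewer than half have more than $k$ elements. Fix an $x\in I_i$ for which neither happens.

*Claim A. Let $f\in\mathscr R$, $f(0)=x$ and $\mu(f)\in V_x$. Then no prefix of $f$ rejects $\mu(f)$, while every other program for $f$ in $V_x$ is rejected by all sufficiently long prefixes of $f$.*

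Write $\mu(f)=q_s$; then $s\le k$. If some $M_{s,t}$ with $t\le k$ erased $q_s$ on $f$, then $f\in\mathscr D_{s,t}$ by (i), and $M_{s,t}$ would fail on a member of its class. Next, let $q_r\ne q_s$ compute $f$. If $M_{r,s}$ did not erase $q_r$ on $f$, then $f\in\mathscr D_{r,s}$ by (ii), and $M_{r,s}$ would fail on a member of its class. This proves Claim A.

*Claim B. The winner is small at no more than $2c$ arguments, and $f_x$ is total.*

A small winner $q$ at $n$ satisfies $\psi_q(n)=0\ne f_x(n)$, so it never wins again. This gives the first assertion. Now suppose that $\sigma=f_x[n]$ is defined, $n\ge1$. By the first assertion, $\sigma0^\infty=f_{x,j}$ for some $j\le2c$. By $(\dagger)$, the minimal program of this function lies in $V_x$, and by Claim A it is not rejected by $\sigma$. So the search for a winner at $n$ succeeds, and Claim B follows.

As $V_x$ is finite, Claim B shows that some $q\in V_x$ which is not small wins at infinitely many $n$. For each such $n$, the function $\psi_q$ extends $f_x[n]0=f_x[n+1]$, and $f_x[n]$ does not reject $q$. Thus $\psi_q=f_x$, and no prefix of $f_x$ rejects $q$. But $\mu(f_x)$ is a small element of $V_x$ by $(\dagger)$, so $q\ne\mu(f_x)$. This contradicts Claim A. □

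## 4. Conclusions

By Theorems 1 and 6, every Kolmogorov numbering $\psi$ satisfies
$$MinAll_\psi\subset MinSuper_\psi\subset MinIncEx_\psi,$$
and each of these three types is incomparable with $MinDecEx_\psi$.

Since we never computed a translation into $\psi$, the results hold for every numbering satisfying (K). These are the numberings with the *Kolmogorov property*, which need not be Gödel numberings (an observation of Stephan, cf. [11, Proposition 3]).

Each of our separations shows that one of finitely many explicit classes is a witness, without telling which one, and these classes depend on $\psi$. In particular, we do not answer the question from [8] of whether the witnesses for Theorems 4 and 5 can be chosen independently of the Kolmogorov numbering.
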